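\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VDC}{\mathrm{VDC}_{\mathcal{A}}}
\newcommand{\dCT}{d_{\mathrm{CT},\mathcal{A}}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\kl}{\underline{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\phi}{\varphi}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact Statistical Rates for the Choquet--Toland Distance}
\author{Claude}
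\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex order between probability measures can be quantified by the \emph{Variational Dominance Criterion} (VDC), a supremum over convex functions with gradients in a convex body $\cK$, and by its symmetrization, the \emph{Choquet--Toland distance}. Domingo-Enrich, Schiff and Mroueh bounded this distance between a measure on $[-1,1]^d$ and its $n$-sample empirical version, leaving a logarithmic gap. We find the exact first-order asymptotics of both quantities, for every measure and every $d\ge4$. The scale is $n^{-2/d}$ for $d\ge5$ and $\sqrt{\log n/n}$ for $d=4$, where entropy bounds give only $\log n/\sqrt n$. At this scale the VDC converges to a dimensional constant times $|\cK|^{1/d}(\int\rho^{(d-2)/(d-1)})^{(d-1)/d}$, where $\rho$ is the density of the absolutely continuous part of the measure. In the critical dimension $d=4$ we compute the constant: it is $1/(\pi\sqrt6)$.
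\end{abstract}

\section{Introduction}

Distributions are routinely compared by integrating a class of test functions, and the size of the class decides how many samples the comparison requires. Lipschitz test functions give the 1-Wasserstein distance. Convex test functions give the \emph{Choquet order}, which expresses that one distribution is more dispersed than another. To use this order in learning, Domingo-Enrich, Schiff and Mroueh \cite{DSM} introduced the Variational Dominance Criterion (VDC) and the Choquet--Toland (CT) distance $\dCT$.

Their main statistical result \cite[Thm.~5]{DSM} concerns the empirical version $\mu_n$ of a measure $\mu$ on $[-1,1]^d$. It bounds $\E\,\dCT(\mu,\mu_n)$ from above by a multiple of $n^{-2/d}$ and, for uniform $\mu$, from below by a multiple of $n^{-2/d}/\sqrt{\log n}$. The computation behind the upper bound requires $d\ge5$. For $d\le3$ the class is Donsker, so $\sqrt n\,\dCT(\mu,\mu_n)$ has a limit law. We prove a limit theorem in all the remaining dimensions, with no assumption on $\mu$. For $d=4$ it reads
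\[
\sqrt{\frac n{\log n}}\;\dCT(\mu,\mu_n)\longrightarrow\frac{2}{\pi\sqrt6}\,|\cK|^{1/4}\Big(\int\rho^{2/3}\Big)^{3/4},
\]
where $\cK$ is the set of allowed gradients and $\rho$ is the density of the absolutely continuous part of $\mu$.

Earlier bounds for the empirical process over convex Lipschitz functions combine Bronshtein's entropy estimate \cite{Bro} with chaining. They are a standard tool in statistical optimal transport \cite{CRLVP,HSM}, and for $d=4$ they give $\log n/\sqrt n$ (see the proof of \cite[Thm.~2]{CRLVP}). We know of no better published bound for this process in dimension four, and of no limit theorem for it in any dimension $d\ge4$. Inference on the convex order through a different statistic, a Wasserstein projection, is studied in \cite{KKRW}. The closest results concern Lipschitz test functions, whose critical dimension is two. There the order $\sqrt{\log n/n}$ is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}; see also \cite{Tal,BL}. Asymptotics in higher dimensions are studied in \cite{DY,BB}. Ambrosio, Stra and Trevisan \cite{AST} found the planar constant for quadratic matching. Recently, Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} treated all power costs on the torus, and Huang, Wang, Wu and Meng \cite{HWWM} treated $W_1$ on the square. For $W_1$ the constant is the value of a variational martingale problem. For convex functions, affine invariance leads to a closed form, but one has to deal with Hessians that are unbounded and may be singular measures.

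Section~\ref{sec:VDC} recalls the definitions and gives an upper bound that is uniform over measures. Section~\ref{sec:local} introduces a local model and solves it in dimension four. Section~\ref{sec:CT} contains the main result, Theorem~\ref{thm:main}. Proofs are in the appendices.

\section{The Variational Dominance Criterion}\label{sec:VDC}

Throughout, $d\ge4$, $\Omega=[-1,1]^d$, $B$ is the open unit ball and $q(x)=|x|^2/2$. We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and Lebesgue measure. The letters $C,c$ denote positive constants that depend only on $d$ unless we say otherwise.

Let $\cK\subset L\overline B$ be a compact convex set with the origin in its interior. Let $\cA$ be the set of convex functions $u:\R^d\to\R$ with $u(0)=0$ and all subgradients in $\cK$. Up to additive constants, their restrictions to $\Omega$ are the continuous convex functions on $\Omega$ with gradient in $\cK$ almost everywhere.

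\begin{definition}[\cite{DSM}]
For probability measures $\mu,\nu\in\mathcal P(\Omega)$,
\[
\VDC(\mu\|\nu)=\sup_{u\in\cA}\int u\,d(\nu-\mu),\qquad \dCT(\mu,\nu)=\VDC(\mu\|\nu)+\VDC(\nu\|\mu).
\]
\end{definition}

\subsection{Statistical rates for VDC estimation}

Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. For real $n>1$ put
\[
r_n=\sqrt{\log n/n}\quad\text{if }d=4,\qquad r_n=n^{-2/d}\quad\text{if }d\ge5.
\]

\begin{theorem}\label{thm:uniform}
For all $\mu\in\mathcal P(\Omega)$ and $n\ge2$,
\[
\E\sup_{u\in\cA}\Big|\int u\,d(\mu_n-\mu)\Big|\le CL\,r_n .
\]
Consequently $\E\,\dCT(\mu,\mu_n)$ and $\E|\VDC(\mu\|\nu)-\VDC(\mu_n\|\nu_n)|$ are at most $2CLr_n$, for all $\mu,\nu\in\mathcal P(\Omega)$.
\end{theorem}

The new case is $d=4$. The proof, in Appendix~\ref{app:A}, uses a Brenier potential and the Legendre transform to map $\cA$ into a Sobolev ellipsoid without decreasing $L^2$ distances. The comparison between convex functions and their conjugates is the one in Delalande and M\'erigot \cite[Prop.~3.1]{DM}. The saving of $\sqrt{\log n}$ on an ellipsoid is familiar from the matching problem \cite{Tal,BL}.

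\section{A local model via convex perturbations of a paraboloid}\label{sec:local}

Near almost every point, a convex function is close to a quadratic. We therefore ask how well convex perturbations of a quadratic can correlate with sampling noise. Random signs allow us to treat one-sample and two-sample problems together.

\begin{definition}[Signed Poisson noise]
Fix the law of a sign $\epsilon\in\{-1,1\}$. Given a measure $\nu$ and a real $n>0$, let $(X_i)$ be a Poisson process of intensity $n\nu$, and let $(\epsilon_i)$ be independent copies of $\epsilon$. Set
\[
Z_n^\nu=\frac1n\sum_i\epsilon_i\delta_{X_i}-(\E\epsilon)\,\nu,\qquad M_n(\cF,\nu)=r_n^{-1}\,\E\sup_{f\in\cF}Z_n^\nu(f),
\]
where $Z_n^\nu(f)=\int f\,dZ_n^\nu$. We identify densities with measures, and omit $\nu$ when it is Lebesgue measure on $\R^d$.
\end{definition}

\begin{definition}[Convex perturbations]
For a bounded open set $O$ and a matrix $H\succ0$, let $\cD(O,H)$ be the set of functions $\phi$ with compact support in $O$ such that $\frac12\langle Hx,x\rangle+\phi(x)$ is convex on $\R^d$. Put $\cD=\cD(B,I)$.
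\end{definition}

\begin{theorem}\label{thm:local}
The limit $\kappa=\lim_{n\to\infty}M_n(\cD)/|B|$ exists and belongs to $(0,\infty)$. If $d=4$, then $\kappa=1/(\pi\sqrt6)$ for every law of $\epsilon$.
\end{theorem}

We write $\kappa_d^+$, $\kappa_d^-$ and $\kappa_d^0$ for the limit when $\epsilon\equiv1$, when $\epsilon\equiv-1$ and when $\epsilon$ is symmetric.

Theorem~\ref{thm:local} is proved in Appendix~\ref{app:B}. For $d\ge5$ it follows from superadditivity, in the manner of \cite{BHH}. For $d=4$ all length scales between $1$ and $n^{-1/4}$ contribute. In outline, we separate the coarsest fraction $\tau$ of these scales. By affine invariance, the remaining scales form smaller copies of the same problem, weighted by $(\det D^2u)^{1/4}$. The coarse scales form a nearly quadratic problem, which we solve with a linear PDE as in \cite{AST}. The outcome is the relation
\[
\kappa=\kappa\sqrt{1-\tau}+\frac{\tau}{12\pi^2\kappa}+o(\tau),
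\]
which determines $\kappa$. Treating the logarithm of the scale as a time variable is also central to \cite{AGGT}. To control large Hessians we use the envelopes of Lasry and Lions \cite{LL} and a Lusin-type truncation in the spirit of Liu \cite{Liu}.

\section{From the local model back to the CT distance}\label{sec:CT}

For $\mu\in\mathcal P(\Omega)$ whose absolutely continuous part has density $\rho$, define
\[
\Theta(\rho)=|\cK|^{\frac1d}\Big(\int_\Omega\rho^{\frac{d-2}{d-1}}\Big)^{\frac{d-1}{d}} .
\]

\begin{theorem}\label{thm:main}
Let $d\ge4$ and $\mu\in\mathcal P(\Omega)$, and let $\mu_n'$ be an independent copy of $\mu_n$. As $n\to\infty$, in $L^2$ and hence in expectation,
\begin{gather*}
r_n^{-1}\VDC(\mu\|\mu_n)\to\kappa_d^+\Theta(\rho),\qquad
r_n^{-1}\VDC(\mu_n\|\mu)\to\kappa_d^-\Theta(\rho),\\
r_n^{-1}\VDC(\mu_n\|\mu_n')\to2^{1-2/d}\kappa_d^0\,\Theta(\rho).
\end{gather*}
For $d=4$ we have $\kappa_4^+=\kappa_4^-=\kappa_4^0=1/(\pi\sqrt6)$.
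\end{theorem}

Thus the set $\cK$ matters only through its volume, and the singular part of $\mu$ does not matter at all. The last limit is the exact error of the plug-in estimator of $\VDC(\mu\|\nu)$ at $\nu=\mu$.

The proof is in Appendix~\ref{app:C}. The local model reduces the problem to maximizing $\int\rho^{1-2/d}(\det D^2u)^{1/d}$ over $u\in\cA$, and a Brenier potential attains the maximum. The singular part is handled by a covering with Macbeath regions \cite{ELR}, counted through their polars as in \cite{AFM}.

\subsection{Statistical rates for CT distance estimation}

\begin{corollary}\label{cor:CT}
For every $\mu\in\mathcal P(\Omega)$,
\[
\lim_{n\to\infty}r_n^{-1}\,\E\,\dCT(\mu,\mu_n)=(\kappa_d^++\kappa_d^-)\,\Theta(\rho).
\]
The limit vanishes if and only if $\mu$ is singular. It is maximized exactly by the uniform measure, for which $\Theta=2|\cK|^{1/d}$. For $d=4$, $\cK=L\overline B$ and $\mu$ uniform,
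\[
\E\,\dCT(\mu,\mu_n)=(1+o(1))\,\frac{2^{5/4}L}{\sqrt{3\pi}}\sqrt{\frac{\log n}{n}} .
\]
\end{corollary}

For $d\ge5$ this replaces the two bounds of \cite[Thm.~5]{DSM} by an asymptotic equality. For $d=4$ it shows that no bound of the form $Kn^{-2/d}$ holds. It also shows that the order in Theorem~\ref{thm:uniform} is optimal for every $d\ge4$.

\section{Conclusion}

We determined the leading term of the empirical VDC and CT distance for all measures on the cube in dimension $d\ge4$, with an explicit constant when $d=4$. For $d\ge5$ the constants are characterized by the local model, and we do not have a closed form for them. Our results concern the empirical measure. They make no claim about other estimators, or about the size of the second-order term.

\newpage
\appendix

\section*{Table of contents}
\begin{itemize}
\item[A] Proofs of Section~\ref{sec:VDC} \hfill \pageref{app:A}
\item[B] Proofs of Section~\ref{sec:local} \hfill \pageref{app:B}
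\item[C] Proofs of Section~\ref{sec:CT} \hfill \pageref{app:C}
\end{itemize}

\section{Proofs of Section~\ref{sec:VDC}}\label{app:A}

Let $\cC$ be the set of convex 1-Lipschitz functions on $\R^d$ with $|u(0)|\le1$. It is compact for locally uniform convergence, and $\cA$ is a closed subset of $L\cC$. We use the following classical facts.

\begin{itemize}
\item[(F1)] A convex function $u:\R^d\to\R$ has a second-order Taylor expansion almost everywhere. The resulting Hessian $D^2u$ is the density of the absolutely continuous part of the positive semidefinite Hessian measure $[D^2u]$. The map $A\mapsto|\partial u(A)|$ is a Borel measure. Both measures depend weakly continuously on $u$. For Borel $f\ge0$,
\begin{equation}\label{eq:area}
\int f(\nabla u)\det D^2u\le\int f .
\end{equation}
See \cite[Ch.~1]{Gut} and \cite[Sec.~4]{McC}.
\item[(F2)] For a probability density $f$ on $\Omega$ and a convex body $K$, there is a convex $u:\R^d\to\R$ with $u(0)=0$, all subgradients in $K$, and $\det D^2u=|K|f$ almost everywhere on $\{f>0\}$. This is the Brenier potential from $f$ to the uniform law on $K$ \cite[Sec.~4]{McC}.
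\item[(F3)] For $\delta\le1$, the class $\cC$ has a $\delta$-net in $L^\infty(\Omega)$ with at most $\exp(C\delta^{-d/2})$ elements \cite{Bro}.
\end{itemize}

\begin{lemma}\label{lem:embed}
Let $\mu\in\mathcal P(\Omega)$ have a density, and let $\mathbb T=(\R/2\pi\mathbb Z)^d$. There is a map $u\mapsto g_u$ on $\cC$ such that $\|g_u\|_{H^2(\mathbb T)}\le C$ and $\|u-v\|_{L^2(\mu)}\le\|g_u-g_v\|_{L^2(\mathbb T)}$. The constant does not depend on $\mu$.
\end{lemma}

\begin{proof}
Let $\rho$ be the density, and let $\Psi$ be given by (F2) for $\rho$ and $[0,1]^d$. Put $\Phi_u=u+\Psi+q$. Almost everywhere on $\Omega$ we have $\det D^2\Phi_u\ge\rho$ and $\nabla\Phi_u\in[-3,3]^d$. Since $\Phi_u-q$ is convex, the conjugate $\Phi_u^*$ is $C^{1,1}$ with $0\preceq D^2\Phi_u^*\preceq I$. Since $|\Phi_u-q|\le C(1+|x|)$, the function $\Phi_u^*$ and its gradient are bounded by $C$ on $[-\pi,\pi]^d$.

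At $z=\nabla\Phi_u(x)$ we have $\Phi_u(x)=\langle x,z\rangle-\Phi_u^*(z)$ and $\Phi_v(x)\ge\langle x,z\rangle-\Phi_v^*(z)$. Hence $u-v\le(\Phi_v^*-\Phi_u^*)\circ\nabla\Phi_u$, and \eqref{eq:area} gives
\[
\int(u-v)_+^2\,d\mu\le\int_{[-3,3]^d}(\Phi_v^*-\Phi_u^*)_+^2 .
\]
Add the same inequality with $u$ and $v$ exchanged. Finally, let $g_u$ be $\Phi_u^*$ times a fixed smooth cutoff that equals $1$ on $[-3,3]^d$ and is supported in $(-\pi,\pi)^d$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:uniform}.}}
By symmetrization and the comparison of Rademacher and Gaussian averages, it suffices to prove
\begin{equation}\label{eq:gauss}
\E\sup_{u\in\cC}\frac1n\sum_{i=1}^n\gamma_iu(x_i)\le Cr_n
\end{equation}
for arbitrary $x_1,\dots,x_n\in\Omega$ and independent standard Gaussians $\gamma_i$. Absolute values cost a factor $2$, because $0\in\cC$. For $d\ge5$, (F3) and Dudley's bound give $C\delta+Cn^{-1/2}\int_\delta^\infty t^{-d/4}dt$, and we take $\delta=n^{-2/d}$ as in \cite{DSM}.

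Let $d=4$, and let $\cN\subset\cC$ be an $n^{-1/2}$-net with at most $e^{Cn}$ elements. For $\mu\in\mathcal P(\Omega)$, let $G_\mu$ be the centered Gaussian process on $\cN$ with covariance $\int uv\,d\mu$. Let $W$ be white noise on $\mathbb T$. If $\mu$ has a density, Lemma~\ref{lem:embed} and the Sudakov--Fernique inequality give $\E\max_{\cN}G_\mu\le\E\max_{u\in\cN}W(g_u)$.

Let $P$ project on the Fourier modes $k\in\mathbb Z^4$ with $|k|\le n^{1/4}$. By Cauchy--Schwarz,
\[
\E\max_{u\in\cN}W(Pg_u)\le C\Big(\sum_{|k|\le n^{1/4}}(1+|k|^2)^{-2}\Big)^{1/2}\le C\sqrt{\log n}.
\]
The variables $W(g_u-Pg_u)$ have variance at most $C/n$, and there are at most $e^{Cn}$ of them. Their expected maximum is therefore at most $C$. Thus $\E\max_\cN G_\mu\le C\sqrt{\log n}$. The left side is a continuous function of the covariance matrix, so it is weakly continuous in $\mu$. The bound therefore holds for $\mu=\frac1n\sum_i\delta_{x_i}$, which gives \eqref{eq:gauss}. The last sentence of the theorem follows from the triangle inequality for suprema. \qed

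\section{Proofs of Section~\ref{sec:local}}\label{app:B}

Put $\alpha=1-2/d$ and $U=(0,1)^d$, and write $\|\nu\|$ for the total variation norm. The function $\g(H)=(\det H)^{1/d}$ is concave, increasing and 1-homogeneous on positive semidefinite matrices, and $\g(H)\le\tr H/d$. We will use that $n^{-1/2}=o(r_n)$ and that $a\,r_{an}/r_n\to a^\alpha$ for fixed $a>0$.

\subsection{Localization}

Since $Z_n^\nu$ is centered, $M_n(\cF,\nu)$ does not change when one fixed function is added to all members of $\cF$. By superposition of Poisson processes, it is subadditive in $\nu$.

\begin{lemma}\label{lem:conc}
Let $Y$ be a function of a marked Poisson process of total intensity $m$. Suppose that adding a point changes $Y$ by at most $a$. Then $\Var Y\le ma^2$, and $\E(Y-\E Y)^4\le11m^2a^4$ if $m\ge1$.
\end{lemma}

\begin{proof}
The first bound is the Poincar\'e inequality for Poisson processes \cite[Ch.~18]{LP}. Applied to $F^2$, where $F=Y-\E Y$, that inequality gives $\Var(F^2)\le m\,\E(2|F|a+a^2)^2\le8m^2a^4+2ma^4$.
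\end{proof}

In particular, for finite $\nu$ and uniformly bounded $\cF$, the variance of $r_n^{-1}\sup_\cF Z_n^\nu$ tends to zero. For finitely many such classes we obtain
\begin{equation}\label{eq:union}
M_n\Big(\bigcup_i\cF_i,\nu\Big)=\max_iM_n(\cF_i,\nu)+o(1).
\end{equation}

\begin{lemma}\label{lem:mass}
Let $S$ be an origin-symmetric convex body and $\nu$ a finite measure on $x+S$. Let $\cF$ be the class of convex functions $f$ on $x+2S$ with $|f|\le t$. Then
\[
\limsup_{n\to\infty}r_n^{-1}\,\E\sup_{f\in\cF}|Z_n^\nu(f)|\le Ct\|\nu\|^\alpha .
\]
Consequently, for $\cF\subset L\cC$ and finite measures $\nu,\nu'$ on $\Omega$,
\begin{equation}\label{eq:TV}
\limsup_{n\to\infty}|M_n(\cF,\nu)-M_n(\cF,\nu')|\le CL\|\nu-\nu'\|^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
By John's theorem and an affine change of variables, assume $x=0$ and $d^{-1/2}B\subset S\subset\overline B$. Each $f\in\cF$ is then $Ct$-Lipschitz on $S$, and agrees there with a member of $Ct\,\cC$. By separating positive and negative marks we may assume $\epsilon\equiv1$. Since $Z_n^{a\nu}$ has the law of $aZ_{an}^\nu$, we may assume $\|\nu\|=1$. Taking a Poisson number of terms from an i.i.d.\ sequence, we couple $Z_n^\nu$ with an empirical measure so that
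\begin{equation}\label{eq:depois}
\E\big\|Z_n^\nu-(\nu_{\lceil n\rceil}-\nu)\big\|\le Cn^{-1/2}.
\end{equation}
Now apply Theorem~\ref{thm:uniform}. For \eqref{eq:TV}, compare both measures with $\nu\wedge\nu'$ by superposition.
\end{proof}

Let $\kl\le\ku$ be the lower and upper limits of $M_n(\cD)/|B|$ as $n\to\infty$ through the reals. If $\phi\in\cD$, the convex function $q+\phi$ equals $q$ near $\partial B$, so it is 1-Lipschitz on $B$ and $|\phi|\le2$. Lemma~\ref{lem:mass} shows that $0\le\kl\le\ku\le C$.

We record the affine scaling. Let $E=x_0+sH^{-1/2}B$, let $\rho_0>0$ be a constant, and put $a=\rho_0|E|/|B|$. Substitute $x=x_0+sH^{-1/2}y$ and $f(x)=s^2\tilde f(y)$. Then, as processes,
\begin{equation}\label{eq:scale}
Z_n^{\rho_01_E}(f)\overset{\mathrm{law}}=s^2a\,Z_{an}^{1_B}(\tilde f),\qquad\text{and}\qquad
\frac{s^2a\,r_{an}}{r_n}\to\rho_0^\alpha\,\g(H)\frac{|E|}{|B|}.
\end{equation}

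A \emph{step density} is a function $\rho\ge0$ on $\Omega$ that is constant on each open cube of some dyadic grid of side at most $1$. It need not have mass one. Put $J_\rho(u)=\int_\Omega\rho^\alpha\g(D^2u)$.

\begin{proposition}\label{prop:loc}
Let $\rho$ be a step density, and let $O$ be the union of the open grid cubes on which $\rho>0$.
\begin{itemize}
\item[(i)] For $u\in\cC$ and $\theta>0$, there is a neighbourhood $\cN$ of $u$ in $\cC$ such that $\limsup M_n(\cN,\rho)\le\ku J_\rho(u)+\theta$.
\item[(ii)] Let $u$ be smooth and convex on $\R^d$. Let $\cF$ be the set of $\phi$ with compact support in $O$ such that $u+\phi$ is convex. Then $\liminf M_n(\cF,\rho)\ge\kl J_\rho(u)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Add a small multiple of $q$ to all functions. This leaves $M_n$ unchanged and, by dominated convergence, changes $J_\rho(u)$ as little as we wish. So we may assume $D^2u\succ0$ almost everywhere.

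Fix $\delta\in(0,1/6)$. Almost every $x_0\in O$ is a Lebesgue point of $\g(D^2u)$ at which $u$ has a second-order Taylor polynomial $P$, with Hessian $H\succ0$. For all small $s$, the ellipsoid $E=x_0+sH^{-1/2}B$ lies in one grid cube and satisfies
\[
|u-P|\le\tfrac12\delta^2s^2\ \text{ on }x_0+2sH^{-1/2}\overline B,\qquad |E|\,\g(H)\le(1+\delta)\int_E\g(D^2u).
\]
After discarding a set of centers of small measure, these ellipsoids have bounded eccentricity. By Vitali's theorem, finitely many disjoint ones $E_i$ cover all the mass of $\rho$ except at most $\delta$. Let $\cN$ consist of the $v$ with $|v-u|<\min_i\delta^2s_i^2/2$ on all the doubled ellipsoids. By Lemma~\ref{lem:mass}, the uncovered mass contributes at most $C\delta^\alpha$.

Fix $i$. Subtract the affine part of the Taylor polynomial and change variables as in \eqref{eq:scale}. Each $v\in\cN$ becomes a convex function $f$ on $2\overline B$ with $|f-q|\le\delta^2$. Put $p=q+\frac\delta2(|y|^2-1)+2\delta^2$. Then $p>f$ for $1\le|y|\le2$, and $p\le f$ for $|y|^2\le1-6\delta$. Write
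\[
f=p+(f-p)_++\big(f-\max(f,p)\big).
\]
The first term is fixed. The second, extended by zero, belongs to $(1+\delta)\cD$, because $\max(f,p)$ is convex. The third is a difference of two convex functions bounded by $C$ on $2\overline B$, and within $B$ it vanishes off a fixed annulus of measure at most $C\delta$. Apply Lemma~\ref{lem:mass} to this annulus, scale back by \eqref{eq:scale}, and sum over $i$:
\[
\limsup M_n(\cN,\rho)\le\big((1+\delta)\ku+C\delta^\alpha\big)(1+\delta)J_\rho(u)+C\delta^\alpha .
\]
It remains to take $\delta$ small.

(ii) At $x_0\in O$ with $D^2u(x_0)\succ0$, take $H=(1-\delta)D^2u(x_0)$. On all small ellipsoids $x_0+sH^{-1/2}B$ we have $H\preceq D^2u\preceq(1-\delta)^{-2}H$. Vitali's theorem gives finitely many disjoint ones $E_i\subset O$, on which $\rho$ has constant values $\rho_i$, such that
\[
\sum_i\rho_i^\alpha\g(H_i)|E_i|\ge(1-\delta)^2J_\rho(u)-\delta .
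\]
Convexity is a local property, so $\sum_i\phi_i\in\cF$ whenever $\phi_i\in\cD(E_i,H_i)$. Optimize each $\phi_i$ separately, use \eqref{eq:scale}, and let $\delta\to0$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:local} for $d\ge5$.}}
Put $G(O)=\E\sup_{\phi\in\cD(O,I)}Z_1(\phi)$. This set function is nonnegative, increasing, translation invariant, and superadditive on disjoint open sets. By scaling, $G(sB)=s^dM_{s^d}(\cD)$.

Let $\kappa=\sup_{s>0}G(sU)/s^d$. It is positive, because $\cD(U,I)$ contains $\pm\phi$ for a small nonzero smooth bump $\phi$, and $\E|Z_1(\phi)|>0$. Packing $sO$ with cubes of a fixed side shows that $\liminf_{s\to\infty}G(sO)/s^d\ge\kappa|O|$ for every nonempty bounded open set $O$. In particular $\kappa\le\kl<\infty$. With $Q=(-2,2)^d$,
\[
G(sB)\le G(sQ)-G\big(s(Q\setminus\overline B)\big)\le(\kappa|B|+o(1))s^d .
\]
Hence $\ku\le\kappa$. \qed

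\subsection{Results used in dimension four}

In the rest of this appendix $d=4$. For symmetric $A\succeq-I$,
\begin{equation}\label{eq:taylor}
\g(I+A)=1+\tfrac14\tr A+\tfrac1{32}(\tr A)^2-\tfrac18|A|^2+O(|A|^3).
\end{equation}

\begin{lemma}\label{lem:matrix}
If $H\succeq0$, $T=\frac14\tr H$ and $s\ge0$, then $s|H-TI|\le T-\g(H)+(2s^2+Cs^3)T$.
\end{lemma}

\begin{proof}
By homogeneity assume $T=1$, and put $y=|H-I|$. By \eqref{eq:taylor}, $1-\g(H)\ge y^2/8-Cy^3$. Compactness and the equality case of the AM--GM inequality then give $1-\g(H)\ge cy^2$. This proves the claim if $y\ge s/c$. Otherwise $sy-(1-\g(H))\le sy-y^2/8+Cs^3\le2s^2+Cs^3$.
\end{proof}

For an open cube $R=x_R+sU$, let $\cC_R=\{s^2u((\cdot-x_R)/s):u\in\cC\}$. For convex $f$ define
\[
b_R(f)=\min\bigg\{\g\Big(\frac{[D^2f](R)}{|R|}\Big),\ \Big(\frac{|\partial f(R)|}{|R|}\Big)^{1/4}\bigg\}.
\]
This quantity is 1-homogeneous, depends only on $f|_R$, and ignores affine terms. We need both signs of the noise, so we write $\ku_+=\ku$, and $\ku_-$ for the corresponding constant for $-\epsilon$.

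\begin{lemma}\label{lem:cube}
For cubes with $2/n\le|R|\le1$ there are random variables $Y_R\ge0$ such that, for all $\Lambda>0$ and $f\in\Lambda\cC_R$,
\[
\pm\frac{Z_n(f1_R)}{r_n|R|}\le\ku_\pm\sqrt{\frac{\log(n|R|)}{\log n}}\;b_R(f)+\Lambda Y_R .
\]
Let $Y^*(x)$ be the maximum of $Y_R$ over such cubes that are dyadic and contain $x$, or zero if there are none. Then $\sup_R\E Y_R\to0$ and $\sup_x\E Y^*(x)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By homogeneity take $\Lambda=1$, and let $Y_R$ be the least number for which both inequalities hold. It is nonnegative because $0\in\cC_R$. With $m=n|R|$, scaling shows that $Y_R$ has the law of $\sqrt{\log m/\log n}\;Y^{(m)}$, where
\[
Y^{(m)}=\max_\pm\sup_{u\in\cC}\big[\pm r_m^{-1}Z_m(u1_U)-\ku_\pm b_U(u)\big].
\]
Jensen's inequality and \eqref{eq:area} give $J_{1_U}\le b_U$. Since $U$ is open, the weak continuity in (F1) shows that $b_U$ is lower semicontinuous on $\cC$.

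Fix $\theta>0$. By Proposition~\ref{prop:loc}(i) and compactness, $\cC$ is covered by finitely many neighbourhoods $\cN_i$ of functions $u_i$, such that $b_U\ge b_U(u_i)-\theta$ on $\cN_i$ and
\[
\limsup_{m\to\infty}\E\sup_{u\in\cN_i}\big[\pm r_m^{-1}Z_m(u1_U)\big]\le\ku_\pm b_U(u_i)+\theta .
\]
The variances of these suprema tend to zero, so $\limsup\E Y^{(m)}\le C\theta$. Thus $\E Y^{(m)}\to0$. Moreover, $\E Y^{(m)}$ is bounded on each interval $2\le m\le m_0$, where $\log m/\log n\to0$ uniformly. Hence $\sup_R\E Y_R\to0$.

Adding a point in $R$ changes $Y_R$ by at most $Cs^2/(mr_n)=C(m\log n)^{-1/2}$. By Lemma~\ref{lem:conc}, $\E(Y_R-\E Y_R)^4\le C/\log^2n$. At most $C\log n$ cubes enter the definition of $Y^*(x)$, so $\E Y^*(x)\le\sup_R\E Y_R+C(\log n)^{-1/4}$.
\end{proof}

Let $v$ be convex and let $\lambda q-v$ grow superlinearly. Define
\[
v^{[\lambda]}=\lambda q-(\lambda q-v)^{**}.
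\]
This is the infimum of the paraboloids of the form $\lambda q+\text{affine}$ that lie above $v$.

\begin{lemma}\label{lem:env}
The function $v^{[\lambda]}$ is $C^{1,1}$ with $0\preceq D^2v^{[\lambda]}\preceq\lambda I$. Moreover $\Delta v^{[\lambda]}\ge\lambda$ almost everywhere on $\{v^{[\lambda]}>v\}$.
\end{lemma}

\begin{proof}
Let $P_1,P_2\ge v$ be such paraboloids and let $x=tx_1+(1-t)x_2$. By convexity of $v$, the paraboloid $tP_1(\cdot+x_1-x)+(1-t)P_2(\cdot+x_2-x)$ lies above $v$. Its value at $x$ is $tP_1(x_1)+(1-t)P_2(x_2)$. So $v^{[\lambda]}$ is convex. Since $\lambda q-v^{[\lambda]}$ is convex too, the first claim follows. A point where the convex envelope of the superlinear function $\lambda q-v$ lies strictly below that function is interior to a segment on which the envelope is affine. At almost every such point, $\lambda$ is therefore an eigenvalue of $D^2v^{[\lambda]}$.
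\end{proof}

\begin{proposition}\label{prop:trunc}
For $\phi\in\cD$ and sufficiently large $\lambda$, put $\phi^\lambda=(q+\phi)^{[\lambda]}-q$. Then $\phi^\lambda$ vanishes outside $(1+1/\lambda)B$, and
\[
\limsup_{n\to\infty}r_n^{-1}\,\E\sup_{\phi\in\cD}|Z_n(\phi^\lambda-\phi)|\le C\lambda^{-3/4}.
\]
\end{proposition}

\begin{proof}
Let $v=q+\phi$. By convexity $v\le\frac12$ on $B$, so $\phi(y)\le(1-|y|)_+$. If $|x|\ge1+1/\lambda$ and $\lambda\ge2$, then $\frac{\lambda-1}2|y-x|^2\ge(1-|y|)_+$. Hence the paraboloid $q+\frac{\lambda-1}2|\cdot-x|^2$ touches $v$ from above at $x$, and $\phi^\lambda(x)=0$. For the open set $E=\{v^{[\lambda]}>v\}$, Lemma~\ref{lem:env} gives
\[
\lambda|E|\le\int_{2B}\Delta v^{[\lambda]}=4|2B| .
\]
We take $\lambda\ge4|2B|$, so that $|E|\le1$.

The maximal open dyadic cubes $R\subset E$ cover $E$ up to the dyadic hyperplanes, which almost surely carry no mass of $|Z_n|$. Let $R$ be such a cube, of side $s$. Its parent contains a point $x_0\notin E$. If $\ell$ is an affine function supporting $v$ at $x_0$, then
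\[
\ell\le v\le v^{[\lambda]}\le\ell+\tfrac\lambda2|\cdot-x_0|^2 .
\]
Therefore $v-\ell$ and $v^{[\lambda]}-\ell$ agree on $R$ with members of $C\lambda\,\cC_R$.

If $|R|<2/n$, then $|v^{[\lambda]}-v|\le C\lambda n^{-1/2}$ on $R$. On the other cubes we apply Lemma~\ref{lem:cube} to both functions. For $f\in\{v,v^{[\lambda]}\}$ we have $\partial f(2B)\subset2\overline B$, so H\"older's inequality gives
\[
\sum_R|R|\,b_R(f)\le\sum_R|R|^{3/4}|\partial f(R)|^{1/4}\le|E|^{3/4}|2B|^{1/4}\le C\lambda^{-3/4}.
\]
Altogether,
\[
r_n^{-1}|Z_n(\phi^\lambda-\phi)|\le C\lambda^{-3/4}+C\lambda\int_{2B}Y^*+\frac{C\lambda}{\sqrt{\log n}}\,|Z_n|(2B).
\]
The right side does not depend on $\phi$. Since $\E|Z_n|(2B)\le2|2B|$, the expectations of its last two terms tend to zero.
\end{proof}

We now describe the noise at coarse scales. Fix a smooth radial probability density $\eta$ supported in $B$, and let $\eta_h=h^{-4}\eta(\cdot/h)$. For $\tau\in(0,\frac12)$ put
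\[
h=n^{-\tau/4},\qquad\xi=r_n^{-1}\,\eta_h*Z_n,\qquad\psi=(1-\Delta)^{-2}\xi,\qquad\sigma^2=\frac1{32\pi^2}.
\]
The field $\psi$ is the convolution of $Z_n$ with a Schwartz function. It is smooth, centered and stationary.

\begin{lemma}\label{lem:field}
Fix $\tau$ and $p\ge1$. At any fixed point, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\E|D^2\psi|^2=\E(\Delta\psi)^2\to\sigma^2\tau$ and $\E[\psi\xi]=\E((1-\Delta)\psi)^2\to\sigma^2\tau$;
\item[(ii)] $\limsup\E|D^2\psi|^p\le C_p\tau^{p/2}$ and $\E(|\psi|^p+|\nabla\psi|^p)\to0$;
\item[(iii)] $h^2\,\E|D^3\psi|^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E[Z_n(f)Z_n(f')]=n^{-1}\int ff'$ and $nr_n^2=\log n$. By Plancherel's theorem,
\[
\E|D^j\psi|^2=\frac1{(2\pi)^4\log n}\int_{\R^4}\frac{|k|^{2j}\,\hat\eta(hk)^2}{(1+|k|^2)^4}\,dk .
\]
The integral is $O(1)$ for $j\le1$, is $2\pi^2\log(1/h)+O(1)$ for $j=2$, and is $O(h^{-2})$ for $j=3$. The other second moments in (i) are given by the same formula, with $|k|^4$ or $(1+|k|^2)^2$ in place of $|k|^{2j}$. This proves (i), (iii), and (ii) for $p=2$.

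A derivative of $\psi$ of order at most two has the form $r_n^{-1}Z_n(f)$ with $\|f\|_\infty\le\|\hat f\|_1\le Ch^{-2}$. Its cumulant of order $j\ge3$ is $r_n^{-j}n^{1-j}\,\E[\epsilon^j]\int f^j$. In absolute value this is at most the variance times $(Ch^{-2}/\sqrt{n\log n})^{j-2}$, which tends to zero. Expanding even moments in cumulants proves (ii).
\end{proof}

\subsection{The upper bound in dimension four}

\begin{proposition}\label{prop:upper}
We have $\ku^{\,2}\le\frac{16}3\sigma^2$.
\end{proposition}

\begin{proof}
Assume $\ku>0$ and fix $\theta\in(0,\frac12)$. In this proof, constants may depend on $\ku$ and $\theta$, but not on $\tau$. Take $\tau$ small, and put $\lambda=\tau^{-2}$ and $\kappa'=\ku\sqrt{1-\tau}$. By Proposition~\ref{prop:trunc}, at a cost of $C\tau^{3/2}$ it suffices to bound $r_n^{-1}Z_n(\phi)$ over functions $\phi$ that vanish outside $(1+\tau^2)B$ and satisfy
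\[
0\preceq H:=I+D^2\phi\preceq\lambda I .
\]
Put $v=q+\phi$. We write $o(1)$ for an error bounded, uniformly in $\phi$, by a random variable whose expectation tends to zero as $n\to\infty$ with $\tau$ fixed.

Let $V$ be the union of the cubes $R$ of the grid of side $h$ that meet $(1+\tau^2+h)B$. Then $|V|\le|B|+C\tau^2+Ch$. A bar denotes averaging over each of these cubes. Let $b$ be the function equal to $b_R(v)$ on $R$. We split
\[
r_n^{-1}Z_n(\phi)=r_n^{-1}Z_n(\phi-\eta_h*\phi)+\int\phi\,\xi .
\]

\emph{Step 1: fine scales.} Let $\ell_R$ be the tangent of $v$ at the center of $R$. On $R$,
\[
\phi-\eta_h*\phi=(v-\ell_R)-w_R,\qquad w_R=q+\eta_h*\phi-\ell_R .
\]
Here $v-\ell_R$ agrees with a member of $C\lambda\,\cC_R$, and $|D^jw_R|\le C\lambda h^{2-j}$ for $0\le j\le3$.

The space $H^3(U)$ embeds in $C(\overline U)$, so an orthonormal basis $(e_j)$ of it satisfies $\sum_je_j^2\le C$ on $U$. Hence
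\[
\E\sup_{\|w\|_{H^3(U)}\le1}Z_m(w1_U)^2=\frac1m\sum_j\int_Ue_j^2\le\frac Cm .
\]
Rescaling with $m=nh^4$ gives $\E\sup_\phi|Z_n(w_R1_R)|\le C\lambda|R|n^{-1/2}$. So the functions $w_R$ contribute $o(1)$ in total. Since $n|R|=n^{1-\tau}$, Lemma~\ref{lem:cube} yields
\[
r_n^{-1}Z_n(\phi-\eta_h*\phi)\le\kappa'\int_Vb+o(1).
\]

\emph{Step 2: coarse scales.} Define the trace-free matrix field
\[
\Sigma=\tfrac43\big(D^2\psi-\tfrac14(\Delta\psi)I\big).
\]
It satisfies $\operatorname{div}\operatorname{div}\Sigma=\Delta^2\psi$, and $\E|\Sigma|^2\to\frac43\sigma^2\tau$ by Lemma~\ref{lem:field}(i). Integrating by parts,
\[
\int\phi\,\xi=\int\langle\Sigma,D^2\phi\rangle+\int\psi\,(\phi-2\Delta\phi)=\int_V\langle\Sigma,H\rangle+o(1)=\int_V\langle\overline\Sigma,\overline H\rangle+o(1).
\]
The second equality uses $\tr\Sigma=0$ and Lemma~\ref{lem:field}(ii). The third uses $|H|\le2\lambda$, the Poincar\'e inequality on each cube, and Lemma~\ref{lem:field}(iii).

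\emph{Step 3: optimization.} Put $T=\frac14\tr\overline H$, so that $0\le b\le\g(\overline H)\le T\le\lambda$. The trace and the determinant are null Lagrangians, and $\phi$ vanishes off $\overline V$. Therefore
\[
\int_VT=|V|,\qquad\int_Vb^4\le\sum_R|\partial v(R)|=\int_V\det H=|V| .
\]
Let $\delta=\int_V(T-b)=|V|-\int_Vb$. Since $b^4-4b+3=(b-1)^2(b^2+2b+3)\ge3(b-1)^2$, we get
\begin{equation}\label{eq:stab}
\int_V(b-1)^2\le\tfrac43\delta .
\end{equation}
As $\overline\Sigma$ is trace-free, Lemma~\ref{lem:matrix} with $s=|\overline\Sigma|/((1-\theta)\kappa')$ gives
\[
\langle\overline\Sigma,\overline H\rangle\le(1-\theta)\kappa'(T-b)+QT,\qquad Q=\frac{2|\overline\Sigma|^2}{(1-\theta)\kappa'}+C|\overline\Sigma|^3 .
\]
Note that $Q$ does not depend on $\phi$. Combining this with Steps 1 and 2,
\[
r_n^{-1}Z_n(\phi)\le\kappa'|V|-\theta\kappa'\delta+\int_VQ+\int_VQ(b-1)+\int_VQ(T-b)+o(1).
\]
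By \eqref{eq:stab} and Young's inequality, $\int_VQ(b-1)\le\frac12\theta\kappa'\delta+C\int_VQ^2$. Splitting according to whether $Q\le\frac12\theta\kappa'$ gives $\int_VQ(T-b)\le\frac12\theta\kappa'\delta+C\lambda\int_VQ^4$. The terms in $\delta$ cancel, and we are left with
\[
\sup_\phi r_n^{-1}Z_n(\phi)\le\kappa'|V|+\int_V\big(Q+CQ^2+C\tau^{-2}Q^4\big)+o(1).
\]
By Jensen's inequality and stationarity, $\E|\overline\Sigma|^p\le\E|\Sigma|^p$ for $p\ge1$. Take expectations, let $n\to\infty$, and use Lemma~\ref{lem:field}:
\[
\ku\le\ku\sqrt{1-\tau}+\frac{8\sigma^2\tau}{3(1-\theta)\ku\sqrt{1-\tau}}+C\tau^{3/2}.
\]
Comparing the terms of order $\tau$ as $\tau\to0$ gives $\ku^{\,2}\le16\sigma^2/(3(1-\theta))$. Finally let $\theta\to0$.
\end{proof}

\subsection{The lower bound in dimension four}

\begin{lemma}\label{lem:lusin}
Fix $0<a<a'<1$. To every $\phi_0\in C_c^\infty(aB)$ one can measurably assign a $C^{1,1}$ function $\phi_1$, vanishing outside $a'B$, such that
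\[
-\tfrac12I\preceq D^2\phi_1\preceq\tfrac12I,\qquad
|\{\phi_1\ne\phi_0\}|+\int|D^2(\phi_1-\phi_0)|^2\le C_{a,a'}\int|D^2\phi_0|^6 .
\]
\end{lemma}

\begin{proof}
Let $e=\int|D^2\phi_0|^6$, and let $\mathcal M$ be the centered Hardy--Littlewood maximal function of $|D^2\phi_0|^6$. Since $6>4$, Morrey's inequality for $\nabla\phi_0$ gives
\[
|\phi_0(y)-\phi_0(x)-\langle\nabla\phi_0(x),y-x\rangle|\le C\mathcal M(x)^{1/6}|y-x|^2 .
\]
Let $G$ be the set where $C\mathcal M^{1/6}\le\frac14$. The maximal inequality gives $|\R^4\setminus G|\le Ce$. There is $e_0>0$, depending on $a,a'$, such that $G\supset\R^4\setminus a'B$ whenever $e\le e_0$.

If $e>e_0$, take $\phi_1=0$. Otherwise let $w=q/2+\phi_0$ and $\phi_1=(w^{**})^{[1]}-q/2$. For $x\in G$, the tangent $\ell$ of $w$ at $x$ satisfies $\ell\le w\le\ell+\frac12|\cdot-x|^2$. These bounds pass to $w^{**}$ and then to $(w^{**})^{[1]}$. Thus $\phi_1=\phi_0$ on $G$. The Hessian bounds follow from Lemma~\ref{lem:env}.

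In both cases $|\{\phi_1\ne\phi_0\}|\le C_{a,a'}e$. Off this set the two Hessians agree almost everywhere. On it, $|D^2(\phi_1-\phi_0)|^2\le C(1+|D^2\phi_0|^6)$.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $\kl\ge4\sigma/\sqrt3$.
\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$. Constants may depend on $\chi$, but not on $\tau$. Let $\beta=4/(\sqrt3\sigma)$, so that $\frac3{32}\beta^2\sigma^2=\frac12$.

\emph{Step 1: coarse scales.} Put $\phi_0=\beta\chi\psi$, let $\phi_1$ be given by Lemma~\ref{lem:lusin}, and put $\phi_2=\eta_h*\phi_1$. For large $n$, $\phi_2$ has compact support in $B$. By Lemma~\ref{lem:field},
\[
\E\int\phi_0\,\xi\to\beta\sigma^2\tau\int\chi,\qquad
\E\int|D^2\phi_0|^2\to\beta^2\sigma^2\tau\int\chi^2,
\]
and $\limsup\E\int|D^2\phi_0|^p\le C_p\tau^{p/2}$. In particular, the error in Lemma~\ref{lem:lusin} has expectation at most $C\tau^3+o(1)$.

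We have $\int(\phi_1-\phi_0)\xi=\int_B(1-\Delta)(\phi_1-\phi_0)\cdot(1-\Delta)\psi$. By the Cauchy--Schwarz and Poincar\'e inequalities, its expected absolute value is at most $C\tau^2+o(1)$. Therefore
\begin{equation}\label{eq:gain}
r_n^{-1}\,\E Z_n(\phi_2)=\E\int\phi_1\,\xi\ge\beta\sigma^2\tau\int\chi-C\tau^2-o(1).
\end{equation}

Let $H=I+D^2\phi_2$. Then $\frac12I\preceq H\preceq\frac32I$, and $H$ is $(C/h)$-Lipschitz. Since $\phi_1$ has compact support, $\int\Delta\phi_1=0$ and $\int(\Delta\phi_1)^2=\int|D^2\phi_1|^2$. Concavity of $\g$ and \eqref{eq:taylor} give
\[
\int(\g(H)-1)\ge\int\big(\g(I+D^2\phi_1)-1\big)\ge-\frac3{32}\int|D^2\phi_1|^2-C\int|D^2\phi_1|^3 .
\]
Also $\int|D^2\phi_1|^p\le\int|D^2\phi_0|^p+|\{\phi_1\ne\phi_0\}|$, because $|D^2\phi_1|\le1$. Hence
\begin{equation}\label{eq:loss}
\E\int_B\g(H)\ge(1-\tau/2)|B|-C\tau^{3/2}-o(1).
\end{equation}

\emph{Step 2: fine scales.} Fix a small $\delta>0$. Choose a finite set $\mathcal H$ of matrices between $\frac14I$ and $\frac32I$, such that every $H_0$ with $\frac12I\preceq H_0\preceq\frac32I$ admits $H'\in\mathcal H$ with $H_0-3\delta I\preceq H'\preceq H_0-\delta I$. Consider the cubes $R\subset B$ of a grid of side $s=c\delta h$. If $c$ is small, each $R$ admits a random $H_R\in\mathcal H$ with $H-4\delta I\preceq H_R\preceq H$ on $R$.

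For fixed $H'\in\mathcal H$, put
\[
W_{R,H'}=\frac1{r_n|R|}\sup_{\phi\in\cD(R,H')}Z_n(\phi).
\]
Its law does not depend on the position of $R$. Rescale $R$ to $U$ and apply Proposition~\ref{prop:loc}(ii) with $\rho=1_U$ and $u(x)=\frac12\langle H'x,x\rangle$. Since $\log(ns^4)/\log n\to1-\tau$, we get
\[
\liminf\E W_{R,H'}\ge\kl\sqrt{1-\tau}\,\g(H').
\]
Members of $\cD(R,H')$ are bounded by $Cs^2$, so Lemma~\ref{lem:conc} gives $\Var W_{R,H'}\le C/\log n$. As $\mathcal H$ is finite,
\begin{equation}\label{eq:net}
\E\max_{H'\in\mathcal H}\big(\kl\sqrt{1-\tau}\,\g(H')-W_{R,H'}\big)_+\to0 .
\end{equation}
The maximum covers the random choice $H'=H_R$, so no independence between scales is needed.

For any $\phi_R\in\cD(R,H_R)$, the function $\phi_2+\sum_R\phi_R$ belongs to $\cD$. Optimizing each $\phi_R$ and using \eqref{eq:net},
\[
M_n(\cD)\ge r_n^{-1}\,\E Z_n(\phi_2)+\kl\sqrt{1-\tau}\;\E\int_B\g(H)-C\delta-o(1).
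\]
Insert \eqref{eq:gain} and \eqref{eq:loss}, let $n\to\infty$, and then let $\delta\to0$:
\[
\kl|B|\ge\beta\sigma^2\tau\int\chi+\kl|B|\sqrt{1-\tau}\,(1-\tau/2)-C\tau^{3/2}.
\]
The terms of order $\tau$ give $\kl|B|\ge\beta\sigma^2\int\chi$. Let $\chi$ increase to $1_B$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:local} for $d=4$.}}
By Propositions~\ref{prop:upper} and~\ref{prop:lower}, $\kl=\ku=4\sigma/\sqrt3=1/(\pi\sqrt6)$. \qed

\section{Proofs of Section~\ref{sec:CT}}\label{app:C}

We return to general $d\ge4$ and begin with singular measures.

\begin{lemma}\label{lem:cover}
Let $u\in\cC$ and $\Phi=u+q$, and let $F\subset\Omega$ be compact with $|F|=0$. For $0<t\le1$ put
\[
S_x=\{y:\Phi(x+y)+\Phi(x-y)-2\Phi(x)\le t\}.
\]
As $t\to0$, the set $F$ can be covered by $o(t^{-d/2})$ sets $x_i+\frac12S_{x_i}$ with $x_i\in F$.
\end{lemma}

\begin{proof}
Each $S_x$ is a symmetric convex body with $\frac t3B\subset S_x\subset\sqrt t\,\overline B$. If $\ell$ is an affine function supporting $\Phi$ at $x$, then
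\begin{equation}\label{eq:flat}
0\le\Phi-\ell\le t\quad\text{on }x+S_x .
\end{equation}
Let $x'\in x+\frac12S_x$ and $y\in\frac12S_x$. By \eqref{eq:flat}, the second difference of $\Phi$ at $x'$ with step $y$ is at most $2t$, so $y/2\in S_{x'}$ by convexity. Thus $S_x\subset4S_{x'}$. If $x'\in x+\frac18S_x$, it follows that $x\in x'+\frac12S_{x'}$, and so also $S_{x'}\subset4S_x$.

Choose a maximal family $x_1,\dots,x_N\in F$ for which the sets $x_i+\frac1{100}S_{x_i}$ are disjoint. For $x\in F$, the set $x+\frac1{100}S_x$ meets one of them. Then $S_x\subset16S_{x_i}$ and $x\in x_i+\frac{17}{100}S_{x_i}$. So the sets $x_i+\frac12S_{x_i}$ cover $F$. Let $F_t$ be the closed $\sqrt t$-neighbourhood of $F$. By disjointness,
\begin{equation}\label{eq:count}
N\le400^d\int_{F_t}\frac{dx}{|S_x|}.
\end{equation}

Put $\Gamma(x,z)=\Phi(x)+\Phi^*(z)-\langle x,z\rangle\ge0$, and consider the convex set $T_x=\{z:\Gamma(x,z)\le t\}$. Let $y\in\partial S_x$ and $z_0\in\partial\Phi(x)$. After possibly replacing $y$ by $-y$, we have $\Phi(x+y)-\Phi(x)-\langle z_0,y\rangle\ge t/2$. For $z_1\in\partial\Phi(x+y)$, the subgradient inequalities give
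\[
\langle z_1-z_0,y\rangle\ge t/2,\qquad\Gamma(x,z_1)\le\langle z_1-z_0,y\rangle .
\]
Since $\Gamma(x,z_0)=0$, the point $z\in[z_0,z_1]$ with $\langle z-z_0,y\rangle=t/2$ lies in $T_x$. Comparing support functions, $T_x-T_x\supset\frac t2S_x^\circ$, where $S_x^\circ$ is the polar body. The Rogers--Shephard inequality gives $|T_x-T_x|\le4^d|T_x|$, and John's theorem gives $|S_x||S_x^\circ|\ge c$. So $1/|S_x|\le Ct^{-d}|T_x|$. By \eqref{eq:count} and Fubini's theorem,
\[
t^{d/2}N\le C\int_{\R^d}a_t(z)\,dz,\qquad a_t(z)=t^{-d/2}\,|\{x\in F_t:\Gamma(x,z)\le t\}| .
\]

Let $x_z=\nabla\Phi^*(z)$. We have $|z-x_z|\le1$, and $\Gamma(x,z)\ge\frac12|x-x_z|^2$ by strong convexity. Thus the functions $a_t$ are uniformly bounded and vanish outside a fixed ball. By dominated convergence, it remains to show that $a_t\to0$ almost everywhere.

If $x_z\notin F$, then $a_t(z)=0$ for small $t$. Apply \eqref{eq:area} to $\Phi^*$ with $f=1_F$. For almost every $z$ with $x_z\in F$, it shows that $D^2\Phi^*(z)$ has a unit null vector $e$. For such $z$, uniformly in $x$,
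\[
0\le\Gamma(x,z\pm se)=\Gamma(x,z)\mp s\langle x-x_z,e\rangle+o(s^2)\qquad(s\to0).
\]
So $\Gamma(x,z)\le t$ implies $|\langle x-x_z,e\rangle|\le t/s+o(s)$. Taking $s=A\sqrt t$ with $A$ arbitrarily large shows that this width is $o(\sqrt t)$. Since also $|x-x_z|\le\sqrt{2t}$, we get $a_t(z)\to0$.
\end{proof}

\begin{proposition}\label{prop:singular}
If $\nu$ is a singular measure on $\Omega$ with $\|\nu\|\le1$, then $\E\sup_{u\in\cC}|Z_n^\nu(u)|=o(r_n)$.
\end{proposition}

\begin{proof}
Since $0\in\cC$ and we may replace $\epsilon$ by $-\epsilon$, it suffices to show that $M_n(\cC,\nu)\to0$. By \eqref{eq:TV} and inner regularity, assume that $\nu$ is carried by a compact null set $F$.

Fix $u\in\cC$ and a small $t$. Use Lemma~\ref{lem:cover} to partition $F$ into $N=o(t^{-d/2})$ Borel sets $F_i\subset x_i+\frac12S_{x_i}$. Let $\ell_i$ support $u+q$ at $x_i$, and let $\cN=\{v\in\cC:|v-u|<t\text{ on }2\Omega\}$. By \eqref{eq:flat}, for $v\in\cN$ the convex function $v+q-\ell_i$ is bounded by $2t$ on $x_i+S_{x_i}$. Lemma~\ref{lem:mass} and H\"older's inequality give
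\[
\limsup M_n(\cN,\nu)\le Ct\sum_{i=1}^N\nu(F_i)^{1-2/d}\le CtN^{2/d}.
\]
This is arbitrarily small for small $t$. Compactness of $\cC$ and \eqref{eq:union} finish the proof.
\end{proof}

\begin{lemma}\label{lem:var}
For every integrable $\rho\ge0$ on $\Omega$ we have $\sup_{u\in\cA}J_\rho(u)=\Theta(\rho)$. The supremum over smooth $u\in\cA$ is the same.
\end{lemma}

\begin{proof}
For $u\in\cA$, \eqref{eq:area} gives $\int\det D^2u\le|\cK|$, and H\"older's inequality gives $J_\rho(u)\le\Theta(\rho)$. If $\rho\ne0$, apply (F2) to $\cK$ and the probability density proportional to $\rho^{(d-2)/(d-1)}$. The resulting $u\in\cA$ attains equality. Its mollifications belong to $\cA$ after subtracting constants, and their Hessians converge to $D^2u$ almost everywhere. Fatou's lemma gives the last claim.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
We first show that, for every law of $\epsilon$,
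\begin{equation}\label{eq:poisson}
M_n(\cA,\mu)\to\kappa\,\Theta(\rho).
\end{equation}
Suppose first that the intensity is a step density $\rho$. By Proposition~\ref{prop:loc}(i), homogeneity and Lemma~\ref{lem:var}, every $u\in\cA$ has a neighbourhood $\cN$ with $\limsup M_n(\cN,\rho)\le\kappa\Theta(\rho)+\theta$. Compactness and \eqref{eq:union} give the upper bound in \eqref{eq:poisson}.

For the lower bound, let $u\in\cA$ be smooth and let $\phi$ be as in Proposition~\ref{prop:loc}(ii). The origin is a grid vertex, so $\phi(0)=0$. If $z$ is a subgradient of $u+\phi$ and $e$ is a unit vector, then
\[
\langle z,e\rangle\le\lim_{s\to\infty}\frac{(u+\phi)(se)}s=\lim_{s\to\infty}\frac{u(se)}s\le\max_{z'\in\cK}\langle z',e\rangle .
\]
Hence $u+\phi\in\cA$, and $\liminf M_n(\cA,\rho)\ge\kappa J_\rho(u)$. Lemma~\ref{lem:var} now gives the lower bound.

Step densities are dense among nonnegative functions in $L^1(\Omega)$, and $\Theta$ is continuous in $L^1(\Omega)$. So \eqref{eq:TV} extends \eqref{eq:poisson} to all integrable densities. By superposition and Proposition~\ref{prop:singular}, adding the singular part of $\mu$ changes $M_n$ by $o(1)$. This proves \eqref{eq:poisson}.

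The class $\cA$ is uniformly bounded on $\Omega$ and $n^{-1/2}=o(r_n)$. Thus \eqref{eq:depois}, together with \eqref{eq:poisson} for $\epsilon\equiv\pm1$, gives the first two limits in expectation. For symmetric $\epsilon$, the measure $2Z_{2n}^\mu$ is $n^{-1}$ times the difference of two independent Poisson processes of intensity $n\mu$. By \eqref{eq:depois}, it can be coupled with $\mu_n'-\mu_n$ up to an expected total variation error $Cn^{-1/2}$. Since $2r_{2n}/r_n\to2^{1-2/d}$, the third limit holds in expectation.

Changing one sample changes each of the three criteria by at most $CL/n$. By the Efron--Stein inequality their variances are $O(1/n)=o(r_n^2)$, so the limits hold in $L^2$. The values for $d=4$ come from Theorem~\ref{thm:local}. \qed

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{cor:CT}.}}
Add the first two limits of Theorem~\ref{thm:main}. The constants are positive, and $\Theta(\rho)=0$ exactly when $\rho=0$ almost everywhere. Since $\int\rho\le1$, H\"older's inequality gives $\int_\Omega\rho^{(d-2)/(d-1)}\le2^{d/(d-1)}$, with equality exactly when $\rho=2^{-d}$ almost everywhere. For $d=4$ and $\cK=L\overline B$ we have $|\cK|=\pi^2L^4/2$, and the limit for the uniform measure is
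\[
\frac2{\pi\sqrt6}\cdot2L\Big(\frac{\pi^2}2\Big)^{1/4}=\frac{2^{5/4}L}{\sqrt{3\pi}} .
\]
\qed

\end{document}
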